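# Undecidability of mean stability under regenerative switchings for every exponent that is not an even integer

Claude

*Autonomous unpublished manuscript*

**Abstract.** For linear systems with bounded modes and bounded regenerative cycles, Ogura and Martin reduced $m$th mean stability to the Schur stability of one matrix. Their test requires that $m$ be an even integer, or that $m$ be an integer and the system be positive. We show that no algorithmic test can cover any further exponent. For each real $m>0$ we fix two $2\times2$ modes and take as input the joint law of two dwell times in a cycle, given as a finite mixture of uniform laws with rational data. Then $m$th mean stability is decidable if and only if $m$ is an even integer. For three fixed $3\times3$ Metzler modes, it is decidable if and only if $m$ is an integer. The modes are real, not rational, and contain a normalizing constant that depends on $m$. The proof runs a counter machine on the angular frequencies of the moments of the state.

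## 1. Introduction

The mean stability of a randomly switched linear system can often be read off from a finite matrix. For independent and identically distributed (i.i.d.) switching, this is so when the exponent $m$ is even, or when it is an integer and the modes preserve a cone [1, 2]. Ogura and Martin [3] obtained such a test for regenerative switching signals, thereby extending Floquet's theorem, and Ogura and Preciado [4] treated Markov regenerative signals. Both papers take $m$ to be an integer and assume that $m$ is even or the system is positive.

Less is known outside these assumptions. For finite sets of matrices, approximating the growth rate of the $m$th moment is NP-hard in general [5], and lower bounds on the rate are given in [6]. Morris [7] proved that the rate can be computed to any accuracy, and suggested that comparing it with a threshold might be undecidable. The closest undecidability result we know is due to Protasov [8]. It concerns the existence of a common invariant cone, which he characterizes through the first moment. Under arbitrary switching, boundedness of trajectories is undecidable in discrete time [9] and, in dimension 94, in continuous time [10]. We know of no earlier result that identifies the exponents for which mean stability is decidable.

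This paper identifies them for regenerative switching. If $m>0$ is not an even integer, then $m$th mean stability is undecidable for planar systems with two fixed modes and two switches per cycle. If $m$ is not an integer, it is also undecidable for three-dimensional positive systems with three fixed modes and cycles of constant length. The modes are real matrices depending on $m$, and the input is a finite rational description of the law of one cycle. The boundedness assumptions of [3] hold throughout, and for the remaining exponents the test of [3] decides the same problems.

The proof exploits the fact that dwell times within a regenerative cycle may be dependent. Two rotations with linearly related durations, separated by a fixed linear map, multiply the angular frequency of a moment by a prescribed fraction. Such multiplications can simulate a counter machine, by the prime encoding of Minsky [11] and Conway [12]. The main work is to show that a halting computation changes the $m$th moment by a nonzero amount of known sign.

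After fixing notation, we define the two families of systems in Section 2. Section 3 states the main result and illustrates its mechanism. Section 4 contains the proof, and Section 5 treats discrete time.

### 1.1. Mathematical preliminaries

We write $\|\cdot\|$ for the Euclidean norm and the induced matrix norm, and $\mathbf 1$ for the vector of ones. A matrix is *Schur stable* if its spectral radius is less than one, and *Metzler* if its off-diagonal entries are nonnegative. For a positive integer $m$, the lift $A^{[m]}$ is the matrix of the action of $A$ on the normalized monomials of degree $m$, as in [3]. Its entries are forms of degree $m$ in the entries of $A$, with algebraic coefficients. For real $y$ we put $\binom yj=y(y-1)\cdots(y-j+1)/j!$.

A *two-counter machine* has states $1,\dots,r$ and two counters with nonnegative integer values. It starts in state $1$ with both counters zero, and halts on reaching state $r$. Each state $q<r$ carries one instruction, of one of two kinds.

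- An *increment* adds one to a specified counter and goes to a state $q'$.
- A *test* subtracts one from a specified counter and goes to $q'$ if that counter is positive, and goes to $q''$ otherwise.

Whether a given machine halts is undecidable [11]. We assume that no instruction leads from a state to itself. This can be arranged by alternating between two copies of each non-halting state.

## 2. Two families of regenerative switched linear systems

Our switching signals $\sigma$ are concatenations of i.i.d. cycles, so they are regenerative in the sense of [3]. Consider
$$\Sigma:\quad \frac{dx}{dt}=A_{\sigma_t}x(t),\qquad x(0)=x_0 .$$
Let $0=Z_0<Z_1<\cdots$ be the starting times of the cycles. Let $M_n$ be the transition matrix from $Z_n$ to $Z_{n+1}$, and put
$$\Phi_n=M_{n-1}\cdots M_0,\qquad S_n=E[\|\Phi_n\|^m].$$
The system is *positive* if nonnegative initial states almost surely give nonnegative trajectories. This holds when all modes are Metzler.

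**Definition 1.** Let $m>0$ be real. The system $\Sigma$ is *exponentially $m$th mean stable* if there are $C,c>0$ such that $E[\|x(t)\|^m]\le Ce^{-ct}\|x_0\|^m$ for all $x_0$ and $t\ge0$. It is *stochastically $m$th mean stable* if $\int_0^\infty E[\|x(t)\|^m]\,dt<\infty$ for all $x_0$.

**Theorem 2** (Ogura and Martin [3]). *Suppose that the modes and the cycle lengths are bounded. Let $m$ be a positive integer, and suppose that $m$ is even or $\Sigma$ is positive. Then each of the two stability properties is equivalent to the Schur stability of $E[M_0^{[m]}]$.*

Each of our cycles is determined by a random pair $(\alpha,\beta)\in[0,1]^2$, whose law belongs to the following class.

**Definition 3.** A probability measure $\nu$ on $[0,1]^2$ is *piecewise uniform* if it is a finite mixture, with rational weights, of uniform laws on segments and axis-parallel rectangles with rational vertices. An algorithm receives $\nu$ as the list of these weights and vertices.

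Both families contain a constant $\lambda>0$, which is specified at the end of this section.

**Definition 4.** The *planar system* $\Sigma_2(\nu)$ has the modes
$$A_1=\begin{bmatrix}0&-\pi\\ \pi&0\end{bmatrix},\qquad A_2=\begin{bmatrix}\log (2\lambda)&0\\0&\log\lambda\end{bmatrix}.$$
A cycle draws $(\alpha,\beta)$ from $\nu$ and runs the modes $1,2,1$ for the times $\alpha,1,\beta$.

For the second family, let $P$ be the matrix that shifts the standard basis of $\mathbb R^3$ cyclically forward. Put $\varrho=2^{-16}$ and
$$B=\tfrac13\mathbf 1\mathbf 1^\top-I+\frac16\begin{bmatrix}0&1&1\\-1&0&0\\-1&0&0\end{bmatrix}.$$

**Definition 5.** The *positive system* $\Sigma_3(\nu)$ has the modes
$$A_2=\log(1/\varrho)\,\bigl(\tfrac13\mathbf 1\mathbf 1^\top-I\bigr),\qquad A_1=A_2+\tfrac{2\pi}{\sqrt3}(P-P^\top),$$
$$A_3=\log(I+B/10)+(\log\lambda)I .$$
A cycle draws $(\alpha,\beta)$ from $\nu$ and runs the modes $1,2,3,1,2$ for the times $\alpha,\,1-\alpha,\,1,\,\beta,\,1-\beta$.

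These three modes are Metzler. For $A_2$ this is clear, and for $A_1$ it follows from $16\log2>2\sqrt3\,\pi$. The off-diagonal entries of $B/10$ are at least $1/60$. Since $\|B/10\|<1/8$, the logarithmic series gives $\|\log(I+B/10)-B/10\|\le1/112$, so $A_3$ is Metzler too.

In both families the transition matrix of a cycle has the form
$$M_0=Q_\beta DQ_\alpha, \tag{1}$$
where $Q_\theta$ is a one-parameter group of rotations and $D$ is invertible. For $\Sigma_2$ we identify $\mathbb R^2$ with $\mathbb C$ and obtain
$$Q_\theta z=e^{\pi i\theta}z,\qquad Dz=\tfrac{3\lambda}{2}\bigl(z+\tfrac13\bar z\bigr). \tag{2}$$
For $\Sigma_3$ we use the coordinates $s=x_1+x_2+x_3$ and $z=x_1+e^{2\pi i/3}x_2+e^{4\pi i/3}x_3$. Modes 1 and 2 keep $s$ fixed. They give $\dot z=(\log\varrho+2\pi i)z$ and $\dot z=(\log\varrho)z$, respectively. The matrix $B$ maps $(s,z)$ to $(-(z+\bar z)/6,\ s/6-z)$. Hence
$$Q_\theta(s,z)=(s,e^{2\pi i\theta}z),\qquad D(s,z)=\lambda\bigl(s-\delta(z+\bar z),\ \delta s+\varepsilon z\bigr), \tag{3}$$
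where $\delta=\varrho/60$ and $\varepsilon=9\varrho^2/10$ both lie in $(0,1/10)$.

The limit $\lim_n S_n^{1/n}$ exists by submultiplicativity. It is positive because $M_0^{-1}$ is bounded, and it is proportional to $\lambda^m$. In each family we fix the unique $\lambda$ for which
$$\lim_{n\to\infty}S_n^{1/n}=1\quad\text{when $\nu$ is the uniform law on }[0,1]^2. \tag{4}$$
Thus the modes depend on $m$ but not on the input $\nu$.

## 3. Undecidability of mean stability

We can now state the main result.

**Theorem 6.** *Fix a real number $m>0$, and consider either stability property of Definition 1. The input is a piecewise uniform law $\nu$.*

1. *The $m$th mean stability of $\Sigma_2(\nu)$ is decidable if and only if $m$ is an even integer.*
2. *The $m$th mean stability of $\Sigma_3(\nu)$ is decidable if and only if $m$ is an integer.*

*In each undecidable case, one can compute from any two-counter machine a law $\nu$ with the following property. The system is exponentially $m$th mean stable if the machine halts, and it is not stochastically $m$th mean stable otherwise.*

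The following example shows the mechanism.

**Example 7.** For the planar system define
$$e_k(z)=|z|^m(z/|z|)^{2k},\qquad k\in\mathbb Z. \tag{5}$$
Let $\alpha$ be uniform and let $\beta\equiv-2\alpha\pmod 1$, so that $\nu$ is carried by two segments. Expand $e_k(Dz)$ in the functions $e_l(z)$. The two rotations in (1) multiply the $l$th term by $e^{2\pi i(l-2k)\alpha}$. Therefore $E[e_k(M_0z)]$ is a constant multiple of $e_{2k}(z)$, and this cycle doubles the frequency. Other slopes multiply the frequency by other fractions.

If $m$ is even, the $e_k$ with $|k|\le m/2$ span the forms of degree $m$. Starting from $e_0=|z|^m$, one never leaves this finite range of frequencies. For other $m$, arbitrarily large frequencies occur, and they can store the counters of a machine.

**Remark 8.** Theorem 6 also excludes matrix tests of larger size. In the undecidable cases, no algorithm can produce from $\nu$ a finite matrix whose Schur stability is equivalent to mean stability, if the entries are given as polynomials in $1/\pi$ with real algebraic coefficients. This holds even if the size of the matrix depends on $\nu$. Indeed, Section 4.5 shows that the Schur stability of such matrices is decidable, and that the matrices of Theorem 2 are of this kind. Dimension two is the first in which a finite test can fail, since a scalar system has $S_n=E[|M_0|^m]^n$.

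**Remark 9.** The constant $\lambda$ only positions the stability threshold. For the planar system,
$$\lambda^{-m}=\int_0^1(1+3\cos^2\pi\theta)^{m/2}\,d\theta .$$
The result can be restated without it. Take $D=\operatorname{diag}(2,1)$ and suppose that $m$ is not an even integer. Then it is undecidable whether $\nu$ gives a smaller $m$th moment growth rate than independent uniform dwell times do.

## 4. Proof of the main result

Section 4.1 describes the evolution of moments in terms of angular frequencies and formulates a sign condition. Section 4.2 shows that this condition implies undecidability. We verify it for the two families in Sections 4.3 and 4.4, and finish the proof in Section 4.5.

### 4.1. The moment operator

Let $K=\mathbb R^2$ for the planar system, and $K=\{(s,z):|z|\le|s|\}$ for the positive system. In both cases $K$ contains the standard basis and is mapped into itself by $Q_\theta$ and $D$.

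Let $\mathcal F$ be the Banach space of continuous functions $f:K\to\mathbb C$ such that $f(cx)=|c|^mf(x)$ for all real $c$. Its norm is the supremum over the unit vectors in $K$. We write $f>0$ if $f$ is real and positive away from the origin. Such an $f$ lies between two positive multiples of $\|x\|^m$.

Define bounded operators on $\mathcal F$ by
$$U_\theta f=f\circ Q_\theta,\qquad Tf=f\circ D,\qquad (Lf)(x)=E[f(M_0x)].$$
Then $L$ preserves pointwise inequalities, and $(L^nf)(x)=E[f(\Phi_nx)]$.

The isometries $U_\theta$ form a strongly continuous group of period one. Put
$$\Pi_kf=\int_0^1e^{-2\pi ik\theta}U_\theta f\,d\theta,\qquad k\in\mathbb Z .$$
We say that $f$ has *frequency* $k$ if $\Pi_kf=f$. By Fejér's theorem,
$$f=\lim_{J\to\infty}\sum_{|k|<J}\Bigl(1-\frac{|k|}{J}\Bigr)\Pi_kf\qquad\text{in }\mathcal F. \tag{6}$$
By (1) we have $Lf=E[U_\alpha TU_\beta f]$. Therefore
$$\Pi_lL\Pi_k=\hat\nu(k,l)\,\Pi_lT\Pi_k,\qquad\text{where }\ \hat\nu(k,l)=E\bigl[e^{2\pi i(k\beta+l\alpha)}\bigr]. \tag{7}$$

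**Lemma 10.** *The following statements hold for both families.*

1. *If $f>0$, there is $C>0$ such that $C^{-1}S_n\le\|L^nf\|\le CS_n$ for all $n$.*
2. *If $S_n$ decays exponentially, the system is exponentially $m$th mean stable. If $\inf_nS_n>0$, it is not stochastically $m$th mean stable.*
3. *If $h>0$ has frequency $0$ and $\Pi_0Th=\Lambda h$, then $\Lambda=1$.*

*Proof.* The quantity $\|\Phi_n\|^m$ is comparable to the sum of $\|\Phi_nx\|^m$ over the standard basis vectors $x$. These vectors lie in $K$, which gives the first statement.

For the second statement we use the sampling argument of [3]. Cycle lengths lie in $[1,3]$, so Gronwall's inequality gives a constant $C$ with
$$C^{-1}\|\Phi_nx_0\|\le\|x(t)\|\le C\|\Phi_nx_0\|\qquad (Z_n\le t\le Z_{n+1}).$$
The cycle containing $t$ has index $n>t/3-1$. Hence
$$E[\|x(t)\|^m]\le C^m\|x_0\|^m\sum_{n>t/3-1}S_n,\qquad \int_0^\infty E[\|x(t)\|^m]\,dt\ge C^{-m}\sum_{n}E[\|\Phi_nx_0\|^m].$$
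The first inequality gives the stability claim. Summing the second over the standard basis gives the instability claim.

Finally, for the uniform law on the square we have $L=\Pi_0T\Pi_0$, so $L^nh=\Lambda^nh$. The first statement and (4) now give $\Lambda=1$. ∎

For an integer $\kappa\ge2$, call a sequence $k_0,\dots,k_H$ *$\kappa$-separated* if its terms are odd integers of one sign, $|k_j|\ge\kappa$ for all $j$, and no ratio $k_{j+1}/k_j$ lies in $(1/\kappa,\kappa)$.

**Definition 11.** A family satisfies the *sign condition* if there are a function $h>0$ with $\Pi_0Th=h$, an integer $\kappa\ge2$, and a sign $\varsigma\in\{1,-1\}$ such that
$$\varsigma\,\Pi_0T\,\Pi_{k_H}T\cdots\Pi_{k_1}T\,\Pi_{k_0}Th>0 \tag{8}$$
for every $\kappa$-separated sequence $k_0,\dots,k_H$.

The function $h$ necessarily has frequency $0$. The condition involves only the modes and $m$, and not the law $\nu$.

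### 4.2. Simulation of a counter machine

**Proposition 12.** *Assume the sign condition. From any two-counter machine one can compute a piecewise uniform law $\nu$ such that $S_n$ decays exponentially if the machine halts, and $\inf_nS_n>0$ otherwise.*

*Proof.* We construct $\nu$ in three steps and then compute the moments.

*Step 1: encoding.* Choose primes $p_1,\dots,p_r$ with $p_1>5\kappa$ and $p_{q+1}>5\kappa p_q$. Assign the primes $3$ and $5$ to the two counters. Encode state $q$ with counter values $n_1,n_2$ by the integer $p_q3^{n_1}5^{n_2}$. Let $k_0=p_1,k_1,k_2,\dots$ encode the run of the machine, which may be finite or infinite.

Put $\mathcal P=\{3,5,p_1,\dots,p_r\}$. Let $\mathcal G$ be the set of odd integers, of either sign, that are divisible by no member of $\mathcal P$. Every step of the machine changes the state. Hence each finite sequence $gk_0,\dots,gk_j$ with $g\in\mathcal G$ is $\kappa$-separated.

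*Step 2: building blocks.* Let $(a,b)\ne(0,0)$ be a pair of nonnegative integers, and let $\xi$ be a random variable in $\mathbb R/\mathbb Z$. Define the law $\nu[a,b,\xi]$ as follows: draw $\xi$, and then draw $(\alpha,\beta)$ uniformly from
$$\{(\alpha,\beta)\in[0,1)^2:\ a\beta+b\alpha\equiv\xi \pmod 1\}.$$
This set is a coset of the kernel of a character of the torus. The characters that are trivial on this kernel are exactly the powers of that character. Thus the Fourier coefficient of $\nu[a,b,\xi]$ at $(k,l)$ is
$$\begin{cases}E[e^{2\pi it\xi}]&\text{if }(k,l)=(ta,tb)\text{ with }t\in\mathbb Z,\\ 0&\text{otherwise.}\end{cases} \tag{9}$$

For $p\in\mathcal P$, let $\xi_p$ be $0$ with probability $1/2$, and otherwise be uniform on $\{1/2+j/p:0\le j<p\}$. For odd $t$ we then have
$$E[e^{2\pi it\xi_p}]=\begin{cases}0&\text{if }p\mid t,\\ 1/2&\text{if }p\nmid t.\end{cases} \tag{10}$$
Let $V$ be uniform on $[0,1/2]$. Then $E[e^{2\pi itV}]$ equals $2i/(\pi t)$ for odd $t$, and vanishes for even $t\ne0$. Let $\eta=V+\sum_{p\in\mathcal P}\xi_p$, with independent summands. For $t\neq0$, the coefficient $E[e^{2\pi it\eta}]$ vanishes unless $t\in\mathcal G$. On $\mathcal G$ it is a fixed positive multiple of $i/t$.

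*Step 3: the law.* Let $\nu$ be the mixture, with equal weights, of the following laws. Here $p\in\{3,5\}$ is the prime of the counter named in the instruction.

- For the start, take $\nu[0,\,p_1,\,\varsigma\eta]$.
- For an increment at $q$, take $\nu[p_q,\,p\,p_{q'},\,0]$.
- For a test at $q$, take both $\nu[p\,p_q,\,p_{q'},\,0]$ and $\nu[p_q,\,p_{q''},\,\xi_p]$.
- For the halting state, take $\nu[p_r,\,0,\,V]$.

The first and last laws have densities that are step functions of one coordinate, with rational values and breakpoints. The others are rational mixtures of uniform laws on parallel segments with rational endpoints. Hence $\nu$ is piecewise uniform and is computable from the machine.

Formula (9) gives three facts, in which $g\in\mathcal G$ and the constants $c,c'>0$ do not depend on $g$.

- **(a)** We have $\hat\nu(0,0)=1$ and $\hat\nu(0,gk_0)=i\varsigma c/g$. All other coefficients $\hat\nu(0,l)$ vanish.
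- **(b)** If $k_j$ is not halting, then $\hat\nu(gk_j,l)$ vanishes unless $l=gk_{j+1}$. There it is positive and independent of $g$.
- **(c)** If $k_j$ is halting, then $\hat\nu(gk_j,l)$ vanishes unless $l=0$. There it equals $ic'/g$.

Indeed, only the starting law contributes to $\hat\nu(0,l)$ for $l\neq0$. The only state prime dividing $gk_j$ is that of the current state, so only the laws attached to this state contribute in (b) and (c). Suppose that the instruction is a test. Its first law contributes exactly when the counter is positive. Since $gk_j/p_q$ is odd, (10) shows that its second law contributes exactly when the counter is zero.

*Step 4: the moments.* Put $f_j=L^j(Lh-h)$, so that
$$L^nh=h+f_0+\dots+f_{n-1}. \tag{11}$$
We claim that, whenever $k_j$ is defined, $\Pi_lf_j=0$ for $l\notin k_j\mathcal G$, and
$$\Pi_{gk_j}f_j=\frac{i\varsigma c_j}{g}\,\Pi_{gk_j}T\cdots\Pi_{gk_0}Th\qquad(g\in\mathcal G) \tag{12}$$
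for some $c_j>0$.

For $j=0$, the claim follows from (7), (a), and $\Pi_0Th=h$. To pass from $j$ to $j+1$, expand $f_j$ by (6) and apply $\Pi_lL$. By (7) and (b), no term survives unless $l=gk_{j+1}$ with $g\in\mathcal G$. In that case only the term of frequency $gk_j$ survives, and its Fejér weight tends to one. This proves the claim.

Suppose that the machine never halts. Then $\Pi_0f_j=0$ for all $j$, so (11) gives $\Pi_0L^nh=h$. Hence $\|L^nh\|\ge\|h\|$, and $\inf_nS_n>0$ by Lemma 10.

Suppose that it halts after $H$ steps. By (7), (c), and (12), there is $c''>0$ such that
$$L\,\Pi_{gk_H}f_H=-\frac{c''}{g^2}\;\varsigma\,\Pi_0T\,\Pi_{gk_H}T\cdots\Pi_{gk_0}Th\qquad(g\in\mathcal G).$$
By (8), each of these functions is negative away from the origin. Apply $L$ to the expansion (6) of $f_H$. The Fejér weights are nonnegative, so discarding all terms except $g=1$ gives
$$f_{H+1}\le L\,\Pi_{k_H}f_H<0 .$$
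The function $W=L^{H+1}h$ satisfies $W>0$ and $LW=W+f_{H+1}$. By compactness, $LW\le\vartheta W$ for some $\vartheta\in(0,1)$. Therefore $0\le L^nW\le\vartheta^nW$, and $S_n$ decays exponentially by Lemma 10. ∎

### 4.3. The sign condition for the planar system

Put $\mu=m/2$. The functions of frequency $k$ are the multiples of the function $e_k$ in (5). For $0<\tau<1$, define real numbers $\varphi_{k,l}(\tau)$ by the expansion
$$F_k(w)=w^k(1+\tau/w)^{\mu+k}(1+\tau w)^{\mu-k}=\sum_{l\in\mathbb Z}\varphi_{k,l}(\tau)\,w^l\qquad(|w|=1), \tag{13}$$
where principal powers are used. Taking $|z|=1$ and $w=z^2$ in (2), we find
$$\Pi_lTe_k=(3\lambda/2)^m\,\varphi_{k,l}(1/3)\,e_l. \tag{14}$$
Also $\varphi_{-k,-l}=\varphi_{k,l}$, because $F_{-k}(w)=F_k(1/w)$.

Up to normalization, these numbers are matrix coefficients of the principal series of $SL(2,\mathbb R)$. The recurrence used below is classical in that setting [13]. See [14] for the use of these representations in the study of moment growth.

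**Lemma 13.** *Suppose that $\mu$ is not an integer. Let $k,l\ge0$ and $0<\tau\le1/3$.*

1. *If $l\ge2k$ and $l\ge1+\mu$, then $\varphi_{k,l}(\tau)$ is nonzero and has the sign of $\binom{\mu-k}{l-k}$.*
2. *If $k\ge2l$ and $k>2(1+\mu)$, then $\varphi_{k,l}(\tau)>0$.*

*Proof.* Logarithmic differentiation of (13) gives
$$(1+\tau^2+\tau w+\tau/w)\,wF_k'=\bigl((1-\tau^2)k+\mu\tau(w-1/w)\bigr)F_k .$$
Write $\varphi_j=\varphi_{k,j}(\tau)$. Comparing coefficients, we obtain
$$\tau(j-1-\mu)\varphi_{j-1}+\bigl((1+\tau^2)j-(1-\tau^2)k\bigr)\varphi_j+\tau(j+1+\mu)\varphi_{j+1}=0. \tag{15}$$
The absolute values of the two outer coefficients add up to $2\tau j^*$, where $j^*=\max(|j|,1+\mu)$. We first show that
$$\bigl|(1+\tau^2)j-(1-\tau^2)k\bigr|>2\tau j^* \tag{16}$$
for all $j>l$ in the first case, and for all $j<l$ in the second. Note that $(1+\tau)/(1-\tau)\le2$.

In the first case $j^*=j>2k$, so
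$$(1+\tau^2)j-(1-\tau^2)k-2\tau j=(1-\tau)\bigl((1-\tau)j-(1+\tau)k\bigr)>0 .$$
In the second case, (16) is immediate for $j<-(1+\mu)$, since $1+\tau^2>2\tau$. For $-(1+\mu)\le j<l$ we have $j^*<k/2$, so
$$(1-\tau^2)k-(1+\tau^2)j-2\tau j^*\ge(1+\tau)\bigl((1-\tau)k-(1+\tau)j^*\bigr)>0 .$$

Now suppose that $\varphi_l=0$. The sequence $\varphi_j$ tends to zero as $|j|\to\infty$. If it were not identically zero on the half-line just considered, its modulus would attain a positive maximum there. At that index, (15) would contradict (16). So the sequence vanishes on the half-line.

Since $\mu$ is not an integer, the outer coefficients in (15) never vanish. The recurrence then forces $\varphi_j=0$ for all $j$, which is impossible because $F_k\neq0$.

Thus the continuous function $\varphi_{k,l}$ has no zero in $(0,1/3]$. Its sign is therefore that of its leading term as $\tau\to0$. By (13), this term is $\binom{\mu-k}{l-k}\tau^{l-k}\neq0$ in the first case, and $\binom{\mu+k}{k-l}\tau^{k-l}>0$ in the second. ∎

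**Proposition 14.** *If $m$ is not an even integer, the planar family satisfies the sign condition.*

*Proof.* Take $h=e_0$. By (14) and Lemma 10, $\Pi_0Th=h$. Let $\kappa$ be an integer greater than $m+2$. By the symmetry of the coefficients, it suffices to consider positive $\kappa$-separated sequences. By (14), we need the sign of
$$\varphi_{0,k_0}\,\varphi_{k_0,k_1}\cdots\varphi_{k_{H-1},k_H}\,\varphi_{k_H,0}$$
at $\tau=1/3$. Lemma 13 applies to every factor.

The first factor has the sign of $\binom\mu{k_0}$. This sign is $(-1)^{\lfloor\mu\rfloor}$, because $k_0$ is odd. A factor with $k_{j+1}>k_j$ has the sign of $\binom{\mu-k_j}{k_{j+1}-k_j}$. It is positive, because the numerator is a product of an even number of negative terms. The remaining factors are positive by the second part of the lemma. Hence (8) holds with $\varsigma=(-1)^{\lfloor\mu\rfloor}$. ∎

### 4.4. The sign condition for the positive system

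Identify $f\in\mathcal F$ with the function $z\mapsto f(1,z)$ on the closed unit disc. The monomial $z^u\bar z^v$ has frequency $u-v$. By (3),
$$(Tf)(z)=\lambda^m\chi(z)^mf(\psi(z)),\qquad \chi(z)=1-\delta(z+\bar z),\qquad\psi(z)=\frac{\delta+\varepsilon z}{\chi(z)} .$$
Since $\delta,\varepsilon<1/10$, the map $\psi$ sends the unit disc into $\Delta=\{\zeta:|\zeta|\le1/4\}$. In particular, $T$ and $\Pi_0$ also act on continuous functions on $\Delta$.

We construct $h$ from an eigenmeasure of the transposed action. This is a standard device for random matrix products; see [15].

**Lemma 15.** *Let $m>0$ and $\Gamma(z,\zeta)=(1-\bar\zeta z-\zeta\bar z)^m$. There is a rotation-invariant probability measure $\gamma$ on $\Delta$ such that*
$$h(z)=\int\Gamma(z,\zeta)\,d\gamma(\zeta)$$
*satisfies $2^{-m}\le h\le(3/2)^m$ on the unit disc, and $\Pi_0Th=h$.*

*Proof.* To a probability measure $\gamma$ on $\Delta$, associate the probability measure
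$$f\longmapsto \int T\Pi_0f\,d\gamma\Big/\int T1\,d\gamma .$$
This map is weak-$*$ continuous, so it has a fixed point $\gamma$ by the Schauder–Tychonoff theorem. The fixed point is rotation-invariant. With $\Lambda=\int T1\,d\gamma$, it satisfies $\int T\Pi_0f\,d\gamma=\Lambda\int f\,d\gamma$ for all continuous $f$.

The bounds on $h$ follow from $|\bar\zeta z+\zeta\bar z|\le1/2$. The kernel $\Gamma$ is unchanged when both variables are rotated together. Hence $h$ has frequency $0$, and applying $\Pi_0$ to $\Gamma$ in either variable gives the same result. The same is true of $T$, since both applications give
$$\lambda^m\bigl(1-\delta(z+\bar z)-\delta(\zeta+\bar\zeta)-\varepsilon(\bar\zeta z+\zeta\bar z)\bigr)^m .$$
Operators acting in different variables commute. Therefore $\Pi_0T$ acting on $\Gamma$ in $z$ agrees with $T\Pi_0$ acting on $\Gamma$ in $\zeta$. Integrating against $\gamma$ gives $\Pi_0Th=\Lambda h$, and $\Lambda=1$ by Lemma 10. ∎

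The lemma implies $3^{-m}\le(\Pi_0T)^n1\le3^m$ for all $n$. Since $\lambda^{-m}T$ is explicit, this shows that $\lambda$ is a computable number whenever $m$ is.

**Proposition 16.** *If $m$ is not an integer, the positive family satisfies the sign condition.*

*Proof.* We have
$$T(z^u\bar z^v)=\lambda^m(\delta+\varepsilon z)^u(\delta+\varepsilon\bar z)^v\bigl(1-\delta(z+\bar z)\bigr)^{m-u-v}. \tag{17}$$
If $u+v>m$, the last exponent is negative. Every coefficient of (17), as a power series in $z$ and $\bar z$, is then strictly positive. The sum of these coefficients is the value at $z=1$, which is at most $\lambda^m$.

Take $h$ from Lemma 15. We move $T$ to the variable $\zeta$, as in the proof of that lemma, and expand $\Gamma$. This gives
$$(Th)(z)=\sum_{u,v\ge0}(-1)^{u+v}\binom m{u+v}\binom{u+v}u\,z^u\bar z^v\int T(\bar\zeta^u\zeta^v)\,d\gamma(\zeta). \tag{18}$$
The coefficients are absolutely summable, because $|\psi|\le1/4$ and $\sum_n|\binom mn|2^{-n}<\infty$.

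Let $u+v>m$. By (17) and the rotation invariance of $\gamma$, the integral in (18) is a sum of nonnegative terms, and its constant term is positive. Since $m$ is not an integer, $(-1)^{u+v}\binom m{u+v}$ is nonzero and has the sign $\varsigma=(-1)^{\lfloor m\rfloor+1}$. Thus all coefficients of $\varsigma Th$ of degree greater than $m$ are strictly positive.

Let $\mathcal C_k$ be the set of series $\sum_{u-v=k}c_{uv}z^u\bar z^v$ whose coefficients are strictly positive and summable. If $|k|>m$, every monomial in such a series has degree greater than $m$. Therefore (18) and (17) give
$$\varsigma\,\Pi_kTh\in\mathcal C_k,\qquad \Pi_lT\,\mathcal C_k\subset\mathcal C_l\qquad(|k|>m,\ l\in\mathbb Z).$$
Choose an integer $\kappa>m+1$. Then the left side of (8) belongs to $\mathcal C_0$. It is thus a series in $|z|^2$ with positive coefficients, and is positive on the whole disc. ∎

### 4.5. Proof of Theorem 6

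The undecidable cases and the last assertion of the theorem follow from Propositions 12, 14, and 16, together with Lemma 10. Exponential stability implies stochastic stability, so on the constructed inputs each property is equivalent to halting.

It remains to treat $\Sigma_2$ with $m$ even and $\Sigma_3$ with $m$ an integer. By Theorem 2, we need only decide whether $E[M_0^{[m]}]$ is Schur stable.

First, $\lambda^m$ is algebraic. For $\Sigma_2$ we have $(3\lambda/2)^m\varphi_{0,0}(1/3)=1$ by (14) and Lemma 10, and $\varphi_{0,0}(1/3)$ is rational. For $\Sigma_3$, the function $h$ of Lemma 15 is a polynomial of degree at most $m$ in $z,\bar z$. By (17), the operator $\lambda^{-m}\Pi_0T$ acts on such polynomials by a rational matrix. The number $\lambda^{-m}$ is one of its eigenvalues.

By (1)–(3), every entry of $M_0^{[m]}$ is therefore a finite combination of the functions $e^{\pi i(k\beta+l\alpha)}$, $k,l\in\mathbb Z$, with algebraic coefficients. The mean of such a function over a rational segment or rectangle is an algebraic number divided by $1$, $\pi$, or $\pi^2$. Hence we can compute the entries of $E[M_0^{[m]}]$ as polynomials in $1/\pi$ with real algebraic coefficients.

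The Schur–Cohn criterion reduces Schur stability to the signs of finitely many numbers of the same form. Since $\pi$ is transcendental, such a number is zero only if all its coefficients vanish. Otherwise its sign is found by numerical evaluation. ∎

## 5. Discrete-time case

The same limits apply to the discrete-time test of [3]. For either family, let the mode set be $[0,1]^2$ and put $A_{(\alpha,\beta)}=Q_\beta DQ_\alpha$. Consider
$$\Sigma_d(\nu):\quad x(n+1)=A_{\sigma_n}x(n),$$
where the $\sigma_n$ are i.i.d. with law $\nu$. Stability is defined as in Definition 1, with a sum in place of the integral. The signal regenerates at every step, and the modes and their inverses are bounded, as [3] requires. In the three-dimensional family the modes are nonnegative matrices.

**Theorem 17.** *Fix $m>0$, and let the input be a piecewise uniform law $\nu$. For the planar family, the exponential or stochastic $m$th mean stability of $\Sigma_d(\nu)$ is decidable if and only if $m$ is an even integer. For the positive family, it is decidable if and only if $m$ is an integer.*

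*Proof.* The state $x(n)$ has the law of $\Phi_nx_0$. Hence Propositions 12, 14, and 16 give the undecidable cases. In the other cases, the discrete-time counterpart of Theorem 2 in [3] makes both properties equivalent to the Schur stability of $E[M_0^{[m]}]$. This was shown to be decidable in Section 4.5. ∎

## 6. Conclusion

We showed that the exponents covered by the test of Ogura and Martin are the only ones for which mean stability under bounded regenerative switching can be decided in general. Two fixed real modes in the plane give undecidability for every exponent that is not an even integer. Three fixed Metzler modes in dimension three give it for every non-integer exponent. The proof uses dependent, continuously distributed dwell times. It does not address independent dwell times, finitely supported rational transition matrices, or positive systems in dimension two.
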